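# Embedding Finite Subsets of $l_p$ ($2<p<\infty$) into $l_\infty$ with a Nearly Euclidean Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $n$ points in $l_2$ embed with fixed large distortion $D$ into $l_\infty$ of dimension $n^{O(1/D^2)}$, while general metrics need dimension $n^{\Omega(1/D)}$. We show that, for every fixed $2<p<\infty$, any $n$ points in $l_p$ embed with distortion $D\ge 2$ into $l_\infty$ of dimension $D^{O(1)}n^{O(\log D/D^2)}\log^2 n$. The exponent of $n$ is optimal up to a factor $O(\log^2 D)$. The same upper bound holds for every monotone norm that is 2-convex and $p$-concave. In particular, it holds for nested products, of any depth, of $l_r$ norms with $2\le r\le p$.

Our second result is that 2-convexity cannot be dropped. For $p>2$ and $D=\sqrt{\log n}$, the bound fails in $l_1(l_p)$, although it holds in both $l_1$ and $l_p$.

## 1 Introduction

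Every $n$-point metric embeds isometrically into $l_\infty^n$. For problems such as diameter and furthest neighbor, the cost of using such an embedding is proportional to its dimension. It is therefore natural to ask how far the dimension drops when distortion $D$ is allowed.

For general metrics the answer is $n^{\Theta(1/D)}$ [Mat96]. For Euclidean point sets, Indyk [Ind03] obtained dimension $\tilde O(n^\alpha)$ with distortion $\sqrt{2/\alpha+1}$, so the exponent decays *quadratically* in $D$. He derived this from the Gaussian estimates behind his asymmetric embedding, and asked which other norms have similar embeddings. We study this question for embeddings of a given finite set.

For $l_p$ with $1\le p\le2$, the quadratic exponent follows from the random zero sets of Chang, Naor and Ren [CNR24, Theorem 3]. As they point out, their theorem does not cover $p>2$. In that range its conclusion is in fact false, and linear maps fail as well (see Section 5). There has been recent progress for $p>2$ on embeddings into $l_2$ and on random partitions [NR25, KPS25], and on dimension reduction within $l_p$ [OAI26]. For the target $l_\infty$ and fixed $D$, however, the best published bound we know of is the one for general metrics.

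Our main result (Theorem 3.1) is that any $n$ points in $l_p$, $2\le p<\infty$, embed with distortion $D\ge2$ into $l_\infty^k$, where

$$k\le D^{O(p)}\,n^{O(p^4\log D/D^2)}\log^2 n .$$

Thus, for fixed $p$, distortion $O(\sqrt{\log(1/\alpha)/\alpha})$ suffices for dimension $\tilde O(n^\alpha)$, for any fixed $0<\alpha\le 1/2$. Distortion $\sqrt{\log n}$ suffices for polylogarithmic dimension.

The proof uses only that the norm is monotone, 2-convex and $p$-concave (see Section 2). Up to renorming, this covers every Banach space of type 2 with an unconditional basis. Concavity is needed, since $l_\infty$ contains all finite metrics. Our second result (Theorem 4.1) shows that convexity cannot be omitted either: for $p>2$, some $n$-point subsets of $l_1(l_p)$ need distortion $(\log n)^{1/2+\Omega_p(1)}$ in polylogarithmic dimension.

| Ref | Points in | Exponent of $n$ | Lower bound |
|---|---|---|---|
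| [Mat96] | any metric | $O(1/D)$ | $\Omega(1/D)$ |
| [Ind03] | $l_2$ | $2/(D^2-1)$ | $\Omega(1/(D^2\log D))$ |
| from [CNR24] | $l_p$, $1\le p\le 2$ | $O(1/D^2)$ | $\Omega(1/(D^2\log D))$ |
| here | $l_p$, $2<p<\infty$ | $O(p^4\log D/D^2)$ | $\Omega(1/(D^2\log D))$ |

Table 1: The dimension of $l_\infty$ needed for a fixed large distortion $D$, as $n\to\infty$. The lower bound in the last three rows is standard and is recalled in Section 4.

**Our techniques.** A random map that rarely stretches a *fixed* close pair can be turned into an embedding by a union bound. This needs failure probability $1/n^2$, which is affordable in $l_2$ thanks to Gaussian tails. We replace the union bound by a vote.

We surround each point by a *cloud*, that is, a measure on a small ball around it. The clouds of two points at distance $\lambda$ overlap in mass $n^{-O(\lambda^2)}$. We then color the space with two colors, and keep a point only if nearly all of its cloud has one color. Kept points of different colors must be more than $\lambda$ apart, *whatever the coloring is*. So the coloring needs failure probability only $n^{-O(\lambda^2)}$. We obtain it from a one-bit analogue of an asymmetric embedding. It separates a far pair with small probability, but when it does, it is stable around both points.

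Several ingredients come from earlier work.

- The map of Lemma 2.1 is a form of the generalized Mazur map of Odell and Schlumprecht [OS94], which rests on Lozanovskii's factorization. Mazur maps were used for proximity problems in [BG19].
- Applying the Mazur map around successively better centers is an idea of [NR25, KPS25]. Lemma 2.1(d) is modeled on the radial property in [NR25].
- Our accounting of adaptive Gaussian noise is familiar from differential privacy [BS16]. Selecting coordinates by exponential variables is also standard (see [And09]).
- The lower bound uses tori built from codes, in the spirit of [KN06].

## 2 Preliminaries

**Notation.** A map $F$ into $l_\infty^k$ has distortion at most $D$ if, after scaling, $\|x-y\|/D\le |F(x)-F(y)|_\infty\le\|x-y\|$ for all $x,y$. We write $B(x,r)$ for the closed ball, and $x1_A$ for $x$ with the coordinates outside $A$ set to zero. Powers of vectors are taken coordinatewise. Constants are absolute unless stated otherwise.

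**Norms.** A norm on $\mathbb R^d$ is *monotone* if $|x_i|\le|y_i|$ for all $i$ implies $\|x\|\le\|y\|$. For $2\le p<\infty$, we call a monotone norm a *$(2,p)$-norm* if it is 2-convex and $p$-concave with constants one. This means that, on the nonnegative orthant,

$$N_2(s)=\|s^{1/2}\|^2\ \text{ is convex}\qquad\text{and}\qquad N_p(s)=\|s^{1/p}\|^p\ \text{ is concave.}$$

The $l_r$ norms with $2\le r\le p$ are examples. The class is closed under applying one such norm to a vector of such norms of disjoint blocks. A Banach space with an unconditional basis has type 2 exactly when it has an equivalent norm of this kind for some finite $p$ [LT79, Sections 1.d and 1.f]. None of our bounds depends on $d$.

**Probability.** We use the following two results.

CLAIM 1 ([MN07, Lemma 3.1]). *For every $K>0$, every $n$-point metric has a random partition into clusters of diameter at most $K$ with the following property. For each $x$ and $0<\lambda\le K/8$, the ball $B(x,\lambda)$ lies in one cluster with probability at least $n^{-16\lambda/K}$.*

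CLAIM 2 ([BBLM05, Theorem 2]). *Let $G:\{0,1\}^m\to\mathbb R$, and let $\Delta_bG$ be the change in $G$ when bit $b$ is flipped. For $q\ge2$ and the uniform measure,*
$$\|G-\mathbb EG\|_{L_q}\le O(\sqrt q)\,\Big\|\Big(\sum_b(\Delta_bG)^2\Big)^{1/2}\Big\|_{L_q}.$$

**The Mazur map.** For $l_p$, the map below is $\psi_i(x)=\mathrm{sign}(x_i)|x_i|^{p/2}\|x\|^{1-p/2}$.

LEMMA 2.1. *For every $(2,p)$-norm there is a map $\psi:\mathbb R^d\to\mathbb R^d$, preserving the sign of each coordinate, such that for all $x,y$:*

*(a) $|\psi(x)|_2=\|x\|$, and $\sum_{i:x_i\ne0}\psi_i(x)^2(y_i/x_i)^2\le\|y\|^2$;*

*(b) $\|x1_A\|^p\le\|x\|^{p-2}\sum_{i\in A}\psi_i(x)^2$ for every set $A$ of coordinates;*

*(c) $|\psi(x)-\psi(y)|_2\le\frac p2\|x-y\|$;*

*(d) if $\|x\|,\|y\|\le1$ and $|\psi(x)-\psi(y)|_2\le10^{-3}$, then $\|x-\frac{y}{2p}\|\le e^{-1/(5p)}$.*

*Proof.* We start in the open positive orthant. The function $\Phi(x)=\|x\|^2/2$ is convex. It also equals $G(x^p)$ for the concave function $G=N_p^{2/p}/2$, so it is locally semiconcave. A function with both properties has a locally Lipschitz gradient [CS04, Corollary 3.3.8].

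Put $\Lambda_i=\partial_i\Phi(x)/x_i$ and $\psi_i(x)=\sqrt{\Lambda_i}\,x_i$. Euler's identity gives $|\psi(x)|_2=\|x\|$. By the chain rule,

$$\partial_iN_2(x^2)=\Lambda_i,\qquad \partial_iN_p(x^p)=\|x\|^{p-2}\psi_i(x)^2/x_i^p .$$

Both functions are homogeneous of degree one. Hence $N_2(s)\ge\nabla N_2(x^2)\cdot s$ and $N_p(s)\le\nabla N_p(x^p)\cdot s$ for all $s\ge0$. This proves (a) and (b) in the orthant, and these imply $0<\Lambda_i\le\|e_i\|^2$.

Let $\Lambda=\mathrm{diag}(\Lambda_i)$, and let $H$ be the Hessian of $\Phi$, which exists almost everywhere. Differentiating $G(x^p)$ twice shows that $0\preceq H\preceq(p-1)\Lambda$. The derivative of $\psi$ in direction $h$ is

$$\tfrac12\big(I+\Lambda^{-1/2}H\Lambda^{-1/2}\big)\Lambda^{1/2}h,$$

and $|\Lambda^{1/2}h|_2\le\|h\|$ by (a). So $\psi$ is $\frac p2$-Lipschitz in the orthant. Likewise, $\nabla\Phi$ is $(p-1)$-Lipschitz into the dual norm.

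The $i$-th coordinates of $\psi$ and $\nabla\Phi$ tend to zero with $x_i$. Both maps therefore extend to $\mathbb R^d$ by continuity and reflection, with the same Lipschitz constants. This gives (a)–(c) everywhere, and (b) shows that signs are preserved. It also gives, for $x$ with no zero coordinate,

$$\|x+h\|^2\le\|x\|^2+2\nabla\Phi(x)\cdot h+(p-1)\|h\|^2.\tag{1}$$

For (d), by continuity it suffices to treat $x,y$ with no zero coordinates and $\epsilon:=|\psi(x)-\psi(y)|_2\le1.01\cdot10^{-3}$. Let $a_i=\psi_i(x)^2$, $b_i=\psi_i(y)^2$ and $\rho_i=y_i/x_i$. Let $c_i=\min(a_i,b_i)$ if $\rho_i>0$, and $c_i=0$ otherwise. Then

$$\sum_i(a_i+b_i-2c_i)\le\sum_i|\psi_i(x)-\psi_i(y)|\,(|\psi_i(x)|+|\psi_i(y)|)\le2\epsilon .$$

Applying (a) in both orders gives $\sum c_i(\rho_i^2+\rho_i^{-2})\le\sum(a_i+b_i)$. Hence $\sum c_i(\rho_i-1/\rho_i)^2\le2\epsilon$.

Let $A=\{i:\rho_i<3/4\}$. For $i\in A$, either $c_i=0$ or $(\rho_i-1/\rho_i)^2>1/3$. So $\sum_Ac_i\le6\epsilon$ and $\sum_Aa_i\le8\epsilon$. Using Cauchy–Schwarz and (a) on $A$, we get

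$$\nabla\Phi(x)\cdot y=\sum_ia_i\rho_i\ge\tfrac34(\|x\|^2-8\epsilon)-\sqrt{8\epsilon}\ge\tfrac34\|x\|^2-0.1 .$$

Now (1) yields $\|x-\frac y{2p}\|^2\le1-\frac3{4p}+\frac{1}{10p}+\frac1{4p}=1-\frac2{5p}$, which proves (d). ∎

## 3 Embedding of $(2,p)$-norms into $l_\infty$

THEOREM 3.1. *There is a constant $C$ such that, for every $(2,p)$-norm, every set $P$ of $n\ge2$ points and every $D\ge2$, the set $P$ embeds with distortion at most $D$ into $l_\infty^k$, where*
$$k\le D^{Cp}\,n^{Cp^4\ln D/D^2}\ln^2n .$$

Throughout this section we fix a $(2,p)$-norm and set $\delta=2^{-11}$. The proof needs three lemmas. The first constructs the coloring, the second constructs the clouds, and the third combines them at one scale.

LEMMA 3.1. *For every $K\ge2$ there are a random function $f:\mathbb R^d\to\{0,1\}$ and a number $\tau\ge K^{-O(p)}$ with the following property. For any $x,y\in B(0,K)$ with $\|x-y\|\ge1$, there is an event $E$ of probability $\tau$ such that, possibly after exchanging $x$ and $y$:*

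- *$\Pr[f(z)=0\mid E]\le1/10$ for each $z\in B(x,\delta)$;*
- *$\Pr[f(z)=1\mid E]\le1/10$ for each $z\in B(y,\delta)$.*

*Proof.* Set $M=(2K/\delta)^p$ and $\beta=1/(100MK^2)$. We make three independent random choices.

1. Choose independent exponential variables $\xi_1,\dots,\xi_d$ of mean one. The *list* of $z$ is $\{i:\xi_i<M\psi_i(z)^2\}$. For $\|z\|\le2K$, its expected size is at most $4MK^2$.
2. Choose $\eta$ uniformly among the powers of two in $(\frac1{128K},\frac18]$. Let $L=O(\log K)$ be their number. Divide the nonzero reals $t$ into *cells* according to $\mathrm{sign}(t)$ and $\lfloor(\ln|t|)/\eta\rfloor$.
3. *Mark* each pair (coordinate, cell) independently with probability $\beta$.

Set $f(z)=1$ if the pair $(i,\text{cell of }z_i)$ is marked for some $i$ in the list of $z$. Otherwise set $f(z)=0$.

Now fix $x,y$. After a possible exchange, the restriction of $x-y$ to $\{i:|x_i|\ge|y_i|\}$ has norm at least $1/2$. Remove from it the coordinates with $|x_i-y_i|\le|x_i|/(4K)$. The remaining vector $v$ has $\|v\|\ge1/4$, and on its support $\rho_i:=|v_i|/|x_i|$ lies in $(\frac1{4K},2]$. By Lemma 2.1(a), the probability vector $\nu_i=\psi_i(v)^2/\|v\|^2$ satisfies

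$$\sum_{i:v_i\neq0}\nu_i(h_i/v_i)^2\le16\|h\|^2\quad\text{for all }h.\tag{2}$$

Let $j$ minimize $\xi_i/\nu_i$ over the support of $v$. Then $j$ has distribution $\nu$, and $\xi_j/\nu_j$ is exponential with mean one. Let $E$ be the event that

- $\eta\in(\rho_j/32,\rho_j/16]$, and
- in coordinate $j$, the cell of $x_j$ and its two neighboring cells are marked.

For every value of $\xi$, this event has probability $\tau=\beta^3/L\ge K^{-O(p)}$. So conditioning on $E$ does not change the distribution of $\xi$.

Condition on $E$, and let $U$ be the union of the three cells. It contains all $t$ of the sign of $x_j$ with $|\ln(t/x_j)|\le\eta$, and all its elements satisfy $|\ln(t/x_j)|\le2\eta$. Therefore

$$\{t:|t-x_j|\le|v_j|/64\}\subseteq U\subseteq\{t:|t-x_j|\le|v_j|/4\}.\tag{3}$$

By (2) and Markov's inequality, any fixed $h$ with $\|h\|\le\delta$ satisfies

$$\Pr[\,|h_j|>|v_j|/64\,]\le2^{16}\delta^2=1/64.\tag{4}$$

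Consider $z\in B(y,\delta)$. Since $|x_j-y_j|=|v_j|$, (3) and (4) give $\Pr[z_j\in U]\le1/64$. If $z_j\notin U$, the conditioning affects none of the marks examined for $z$. Hence $f(z)=1$ has probability at most $1/64+4MK^2\beta<1/10$.

Consider $z\in B(x,\delta)$, and let $A=\{i:M\psi_i(z)^2<4\nu_i\}$. By Lemma 2.1(b),
$$\|z1_A\|^p\le(2K)^{p-2}\cdot4/M\le\delta^p.$$
So $\|v1_A\|\le2\|x1_A\|\le4\delta$, and (2) gives $\nu(A)\le256\delta^2$. If $j\notin A$ and $\xi_j<4\nu_j$, then $j$ is in the list of $z$. If also $z_j\in U$, then $f(z)=1$. Thus $f(z)=0$ has probability at most $256\delta^2+e^{-4}+1/64<1/10$. ∎

LEMMA 3.2. *There is a constant $C_1$ with the following property. Let $K\ge2$ and $T=\lceil5p\ln(K/\delta)\rceil$, and let $S\subseteq B(0,K)$ have at most $n$ points, $n\ge2$. Then each $x\in S$ can be given a finitely supported measure $\mu_x$ on $B(x,\delta)$, of mass at most one, such that for all $x,y\in S$*
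$$\sum_z\min(\mu_x(z),\mu_y(z))\ge\tfrac12n^{-C_1p^3\|x-y\|^2}-2Tn^{-4}.$$

*Proof.* We locate $x$ by a sequence of noisy measurements. Set $c_0=0$, $R_j=Ke^{-j/(5p)}$ and $\sigma^2=4\cdot10^7\ln n$. In round $j=0,\dots,T-1$, put $a_j(z)=\psi((z-c_j)/R_j)$ and observe

$$Y_j=a_j(x)+g_j/\sigma,$$

where $g_j$ is a fresh standard Gaussian vector. Let $z_j\in S\cap B(c_j,R_j)$ minimize $|a_j(z)-Y_j|_2$, with ties broken in a fixed order. If that set is empty, let $z_j=c_j$. Put

$$c_{j+1}=c_j+(z_j-c_j)/(2p).$$

The centers take finitely many values, and they depend on $x$ only through the observations. Let $\mu_x$ be the distribution of $c_T$, restricted to $B(x,\delta)$.

Suppose that $x\in B(c_j,R_j)$. A candidate $z$ with $|a_j(z)-a_j(x)|_2>10^{-3}$ does at least as well as $x$ with probability at most $\exp(-10^{-6}\sigma^2/8)=n^{-5}$. If no such candidate is chosen, Lemma 2.1(d) gives $x\in B(c_{j+1},R_{j+1})$. Since $R_T\le\delta$, the restriction to $B(x,\delta)$ removes mass at most $Tn^{-4}$.

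Let $\phi_x$ be the density of $(Y_0,\dots,Y_{T-1})$ on input $x$. Given the same earlier observations, the distributions of $Y_j$ on inputs $x$ and $y$ are Gaussian with covariance $\sigma^{-2}I$. By Lemma 2.1(c), their means are within $s_j=p\|x-y\|/(2R_j)$ of each other. The geometric mean of these two densities therefore has integral at least $\exp(-\sigma^2s_j^2/8)$. Integrating from the last round to the first, and using $\sum_{j<T}R_j^{-2}\le3p/\delta^2$, we get

$$\int\sqrt{\phi_x\phi_y}\ \ge\ \exp\Big(-\frac{3\sigma^2p^3\|x-y\|^2}{32\delta^2}\Big).$$

By Cauchy–Schwarz, $\int\min(\phi_x,\phi_y)\ge\frac12\big(\int\sqrt{\phi_x\phi_y}\big)^2$. Passing from the observations to $c_T$ can only increase the overlap. The two restrictions decrease it by at most $2Tn^{-4}$. ∎

LEMMA 3.3. *There is a constant $C_2$ with the following property. Let $P$ have $n\ge2$ points, and let $r>0$ and $0<\lambda\le1/2$. Then there is a random 1-Lipschitz function $h:P\to[0,\lambda r]$ such that, whenever $\|x-y\|\ge r$,*
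$$\Pr[h(x)=\lambda r\text{ and }h(y)=0]\ \ge\ \theta:=\lambda^{C_2(p+p^4\lambda^2\ln n)}.$$

*Proof.* Scale so that $r=1$. If $\theta\le1/n$, take $h=\min(\lambda,\|\cdot-z\|)$ for a uniformly random $z\in P$.

Otherwise $C_2p\ln(1/\lambda)<\ln n$ and $C_2p^4\lambda^2\ln(1/\lambda)<1$. Set $K=1/\lambda$. For $C_2$ large enough, these inequalities imply $n\ge3$, $T\le n$, $\lambda\le K/8$ and $C_1p^3\lambda^2\le1$.

First consider a subset $S\subseteq P$ of diameter at most $K$, translated into $B(0,K)$. By Lemma 3.2, the clouds of any two points of $S$ within distance $\lambda$ overlap in mass at least

$$\omega=\tfrac14n^{-C_1p^3\lambda^2}.$$

Let $t$ be the least odd integer with $t\ge4\ln(8/\omega)$, so that $t=O(1+p^3\lambda^2\ln n)$. Let $\chi$ be the majority of $t$ independent copies of the function from Lemma 3.1. For $b=0,1$ define

$$S_b=\{x\in S:\ \mu_x\{z:\chi(z)\ne b\}<\omega/2\}.$$

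If $x\in S_0$ and $x'\in S_1$, their clouds overlap in mass at most $\mu_x\{\chi=1\}+\mu_{x'}\{\chi=0\}<\omega$. Hence $\|x-x'\|>\lambda$, for every outcome of $\chi$. The 1-Lipschitz function $g_S=\min(\lambda,\mathrm{dist}(\cdot,S_0))$ therefore equals $0$ on $S_0$ and $\lambda$ on $S_1$. (The distance to the empty set is infinite.)

Let $x,y\in S$ have $\|x-y\|\ge1$, ordered as in Lemma 3.1. With probability $\tau^t$, their event $E$ occurs in all $t$ copies; condition on this. By Hoeffding's inequality, each $z\in B(x,\delta)$ has $\Pr[\chi(z)=0]\le e^{-t/4}\le\omega/8$. Summing against $\mu_x$ and using Markov's inequality gives $\Pr[x\notin S_1]\le1/4$. In the same way, $\Pr[y\notin S_0]\le1/4$. Removing the conditioning, we obtain

$$\Pr\big[\{g_S(x),g_S(y)\}=\{0,\lambda\}\big]\ge\tau^t/2.\tag{5}$$

Now partition $P$ using Claim 1. Independently for each cluster $S$, draw $g_S$, and choose $h_S$ uniformly among the four functions $0$, $\lambda$, $g_S$ and $\lambda-g_S$. For $z\in S$ put

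$$h(z)=\min\big(h_S(z),\ \mathrm{dist}(z,P\setminus S)\big).$$

This function is 1-Lipschitz within each cluster. For $z,z'$ in different clusters, both values lie in $[0,\|z-z'\|]$. So $h$ is 1-Lipschitz on $P$.

Let $x,y\in P$ have $\|x-y\|\ge1$. With probability at least $n^{-16\lambda^2}$, the set $P\cap B(x,\lambda)$ lies in one cluster; fix such a partition. If $y$ is in another cluster, then $h(x)=\lambda$ and $h(y)=0$ with probability at least $1/16$. If $y$ is in the same cluster, this has probability at least $\tau^t/8$, by (5). Finally,
$$n^{-16\lambda^2}\tau^t/16\ge\lambda^{O(p+p^4\lambda^2\ln n)},$$
with an implied constant that does not depend on $C_2$. ∎

*Proof* **(of Theorem 3.1).** If $D<16$ or $D>n$, then for large $C$ the claimed bound exceeds $n$, and the isometric embedding suffices. Otherwise set $\lambda=8/D$. It remains to combine the scales, which we do in the standard way.

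Consider the finitely many $r=2^j$ for which some distance in $P$ lies in $[r,2r)$. For each of them, draw $h_r$ from Lemma 3.3. Let $d_r$ be the shortest-path pseudometric on $P$ obtained by replacing all distances of at most $r/n^3$ by zero. Then $\|x-y\|-r/n^2\le d_r(x,y)\le\|x-y\|$. Put
$$\tilde h_r(x)=\min_{z\in P}\big(h_r(z)+d_r(x,z)\big).$$
This function is nonnegative and 1-Lipschitz for $d_r$, and $h_r-r/n^2\le\tilde h_r\le h_r$.

Divide the scales $2^j$ into classes according to $j$ modulo $\lceil4\log_2n\rceil$. Let $F$ be the sum of $\tilde h_r$ over one class. For a pair at distance $\ell$, the contributions to $|F(x)-F(y)|$ are as follows.

- Scales $r\ge n^3\ell$ contribute zero.
- At most one scale lies in $(\ell/n,n^3\ell)$, and it contributes at most $\ell$.
- The smaller scales contribute at most $2\lambda\ell/n\le\ell$ in total.

So $F$ is always 2-Lipschitz.

Suppose that $\ell\in[r,2r)$ for a scale $r$ in the class. Then the larger scales contribute zero, and the smaller ones contribute at most $r/n^2$. With probability at least $\theta$ we therefore have

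$$|F(x)-F(y)|\ge\lambda r-2r/n^2\ge\lambda\ell/4 .$$

Use $\lceil2\ln n/\theta\rceil$ independent copies of $F$ from each class as coordinates. With probability at least $1/2$, every pair satisfies this inequality in some coordinate. The distortion is then at most $8/\lambda=D$, and the dimension is $O(\theta^{-1}\ln^2n)$, as required. ∎

**Application to diameter.** Fix a universe $P$ of $n$ points in a $(2,p)$-norm, and a threshold $r$. A stream inserts and deletes points of a set $S\subseteq P$. As in [KPSW25], the universe is known in advance, and read-only tables depending on it are not counted as memory. We can then distinguish $\mathrm{diam}(S)\le r$ from $\mathrm{diam}(S)\ge2Dr$ deterministically with $O(k\log n)$ bits, where $k$ is as in Theorem 3.1.

To do so, scale the embedding to be 1-Lipschitz. On each coordinate place two grids of half-open intervals of length $2r$, offset by $r$. In the first case, every coordinate has a grid in which $S$ occupies a single interval. In the second case, some coordinate has no such grid. To test a grid, label the intervals that meet the image of $P$ by distinct integers up to $n$. Maintain the count, the sum and the sum of squares of the labels of the points of $S$, and check whether the variance is zero.

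**Products.** Concatenating embeddings extends Theorem 3.1 to the max-product of $s$ such norms, at the cost of a factor $s$ in the dimension.

## 4 Lower bounds

We first recall why the exponent in Theorem 3.1 is nearly optimal. Take a $\frac1{2D}$-net of the unit sphere of $l_2^s$ with at most $(5D)^s$ points, and a 1-Lipschitz embedding of it into $l_\infty^k$ with distortion $D\ge2$. Extend each coordinate to a 1-Lipschitz function on the sphere. Every antipodal pair is then separated by at least $1/(2D)$ in some coordinate. By concentration on the sphere, one coordinate does this for only an $O(e^{-\Omega(s/D^2)})$ fraction of the pairs.

Taking $s=\lfloor\ln n/\ln(5D)\rfloor$ gives $k=\Omega\big(n^{\Omega(1/(D^2\log D))}\big)$. By Dvoretzky's theorem, this bound applies in every infinite-dimensional normed space.

We now turn to $l_1(l_p)$, whose norm is the sum of the $l_p$ norms of blocks. This norm is monotone and $p$-concave.

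THEOREM 4.1. *Let $2<p<\infty$ and $\kappa=\frac{(p-2)^2}{4p(p-1)}$. For infinitely many $n$ there is an $n$-point subset of $l_1(l_p)$ such that, for every $k$, every embedding of it into $l_\infty^k$ has distortion at least*
$$(\ln n)^{1/2+\kappa/3}/\ln^2(2k).$$

In the rest of this section, constants may depend on $p$. Let $m$ be large, and set $p'=p/(p-1)$ and $\gamma=m^{1/p-1/2}$. Note that $\gamma^2\le\gamma^{2-p'}=m^{-2\kappa}$ and $\kappa<1/4$.

**The construction.** Choose $c_1,\dots,c_m\in\mathbb F_2^{6m}$ such that every nonempty sum of them has weight at least $m$. A random choice fails with probability at most $2^me^{-4m/3}<1$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\zeta(t)=(\cos t,\sin t)$. For $(w,u)\in\Gamma:=\mathbb T^m\times\mathbb T^{6m}$, define the unit vectors

$$\Theta_i(w,u)=\zeta(w_i)\otimes\bigotimes_{s:\,(c_i)_s=1}\zeta(u_s),\qquad i=1,\dots,m.$$

We regard $\Theta=(\Theta_1,\dots,\Theta_m)$ as a map into $l_p^m(l_2)$. Since Euclidean spaces embed linearly into $l_p$ with distortion 2, it suffices to find our set in $l_1^m(l_p^m(l_2))$. It will be a net of $\Theta(\Gamma)^m$. We use three properties of $\Theta$.

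1. It is 1-Lipschitz in $w$ for the $l_p$ metric, and $m^{1/p}$-Lipschitz in $u$ for the $l_2$ metric. Indeed, the nonzero partial derivatives of each $\Theta_i$ are orthonormal.
2. The *$i$-th flip*, which adds $\pi$ to $w_i$, moves $\Theta$ by exactly 2.
3. For each $s$, the map $\Theta$ is unchanged if we add $\pi$ to $u_s$ and to all $w_i$ with $(c_i)_s=1$.

Let $f$ be the composition of $\Theta$ with a real 1-Lipschitz function, and let $Z_i=f(w+\pi e_i,u)-f(w,u)$. The next two claims say that flips have a small effect, and that few of them have a noticeable one. In both, $(w,u)$ is uniform in $\Gamma$ and $Q\ge1$.

CLAIM 3. *For each $i$, $\Pr[\,|Z_i|>4\gamma Q\,]\le e^{-Q}$.*

CLAIM 4. *For each $a>0$, with probability at least $1-(1+\pi m/a)e^{-Q}$, at most $8(\pi Q/a)^{p'}$ indices $i$ have $|Z_i|\ge4a$.*

We first derive the theorem from the claims.

*Proof* **(of Theorem 4.1).** Apply Claim 3 to every $i$, and Claim 4 to $a=1/m,2/m,4/m,\dots$ up to 1. Outside an event of probability $O(m^2e^{-Q})$, we have $\max_i|Z_i|\le4\gamma Q$ and

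$$\sum_iZ_i^2\le\frac{16}m+\sum_{a\le\gamma Q}(8a)^2\cdot8(\pi Q/a)^{p'}=O(Q^2m^{-2\kappa}).\tag{6}$$

The sum over $a$ is geometric because $p'<2$.

Let $x$ be uniform in $\Gamma^m$. Choose independent uniform indices $i_1,\dots,i_m$, and obtain $y$ from $x$ by applying flip $i_b$ in block $b$, for every $b$. The images of $x$ and $y$ are at distance $2m$.

Let $F$ be a real 1-Lipschitz function on $\Theta(\Gamma)^m$, viewed as a function on $\Gamma^m$. Let $Z_{b,i}(x)$ be its change under flip $i$ in block $b$, and put $W=\sum_bZ_{b,i_b}(x)^2$. Set $q=\max(2,\ln k)$ and $Q=10q\ln m$.

The estimates above apply to each block when the other blocks are fixed. Fix an $x$ for which they hold in all blocks. Then $W$ is a sum of independent variables in $[0,V]$, where $V=16\gamma^2Q^2$. Its mean is $O(Q^2m^{-2\kappa})$ by (6). Since $\mathbb Ee^{W/V}\le e^{2\mathbb EW/V}$, we have $W\le2\mathbb EW+QV$ except with probability $e^{-Q}$.

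Altogether, $W=O(Q^3m^{-2\kappa})$ outside an event of probability $O(m^3e^{-Q})\le m^{-2q}$. Also, $W\le4m$ always. Hence $\|W^{1/2}\|_{L_q}=O(Q^{3/2}m^{-\kappa})$.

For fixed $x$ and fixed indices, the subsets of the $m$ chosen flips form a cube. Apply Claim 2 to $F$ on this cube and compare antipodal vertices. Averaging the $q$-th powers over $x$ and the indices, and using that flips preserve the uniform measure, we get

$$\|F(x)-F(y)\|_{L_q}\le O(\sqrt q)\,\|W^{1/2}\|_{L_q}=O(q^2m^{-\kappa}\ln^{3/2}m).\tag{7}$$

A grid in the $7m^2$ angles, with mesh of order $m^{-3}$, gives a $\frac1m$-net $P$ of $\Theta(\Gamma)^m$ with $e^{O(m^2\ln m)}$ points. Adding points if necessary, we may assume that $\ln n$ has order $m^2\ln m$, where $n=|P|$.

Take a 1-Lipschitz embedding of $P$ into $l_\infty^k$ with distortion $D$, and extend its coordinates to 1-Lipschitz functions $F_1,\dots,F_k$. For every outcome,
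$$\max_j|F_j(x)-F_j(y)|\ge m/D-2/m.$$
The expectation of this maximum is at most $k^{1/q}\le e$ times the bound in (7). So $D=\Omega\big(m^{1+\kappa}/(q^2\ln^{3/2}m)\big)$, which gives the theorem for large $m$. ∎

It remains to prove the two claims.

*Proof* **(of Claim 3).** Let $g=\sinh(Z_i/(4\gamma))$. This function changes sign under the $i$-th flip and has the symmetries in property 3. So every frequency $(a,b)\in\mathbb Z^m\times\mathbb Z^{6m}$ in its Fourier expansion has $a_i$ odd and $b\equiv\sum_ja_jc_j\pmod2$. In particular, $|b|_2^2\ge m$. By Parseval's identity and $|\nabla_uZ_i|_2\le2m^{1/p}$,

$$\mathbb Eg^2\le\frac1m\mathbb E|\nabla_ug|_2^2\le\frac14\mathbb E\cosh^2\Big(\frac{Z_i}{4\gamma}\Big)=\frac14(1+\mathbb Eg^2).$$

Thus $\mathbb Eg^2\le1/3$, and the probability in question is at most $1/(3\sinh^2Q)\le e^{-Q}$. ∎

*Proof* **(of Claim 4).** Fix $u$, and let $J$ be the least integer exceeding $8(\pi Q/a)^{p'}$. Consider the set of $w$ for which at least $J$ indices have $|Z_i|\ge4a$. Split it into at most $1+\pi m/a$ parts, on each of which $f$ varies by at most $a$. It suffices to show that every part has measure less than $e^{-Q}$.

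Suppose that some part $A$ has measure at least $e^{-Q}$. Let $\rho$ be the $l_p$ distance to $A$ in $\mathbb T^m$, and let $\varphi=e^{-Q\rho/a}$. The region $\{\rho\ge a\}$ contributes at most $e^{-Q}$ to $\mathbb E\varphi^{p'}$, while $A$ contributes at least $e^{-Q}$. So at least half of this expectation comes from $\{\rho<a\}$.

Each point of $A$ has $J$ flips that take it to distance at least $3a$ from $A$. Hence each $w$ with $\rho(w)<a$ has $J$ flips that take it to distance at least $2a$. Each of these at least halves $\varphi$. Consequently

$$\frac J8\,\mathbb E\varphi^{p'}\le\sum_i\mathbb E|\varphi(w+\pi e_i)-\varphi(w)|^{p'}\le\pi^{p'}\sum_i\mathbb E|\partial_i\varphi|^{p'}\le\Big(\frac{\pi Q}a\Big)^{p'}\mathbb E\varphi^{p'}.$$

The last step uses $|\nabla\rho|_{p'}\le1$ almost everywhere. This contradicts the choice of $J$. ∎

## 5 Additional observations and open problems

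For $p>2$, the embedding in Theorem 3.1 cannot in general be linear. This follows from an argument of [LMN05]. In $l_p^N$, take the origin, the unit vectors $e_i$, and the rows $w_j$ of a Hadamard matrix. Every linear map $A$ satisfies $\sum_j|Aw_j|_2^2=N\sum_i|Ae_i|_2^2$. Distortion $D$ in $l_\infty^k$ therefore forces $k\ge N^{1-2/p}/D^2$.

Also, for $p>2$ the probability in Lemma 3.3 cannot be improved to $\Omega_p(n^{-O_p(\lambda^2)})$, the bound that [CNR24] gives for $p\le2$. Map $\mathbb T^m$ into $l_p^{2m}$ by $w\mapsto(\zeta(w_i))_i$, and take a $\frac1m$-net with $\ln n$ of order $m\ln m$. For random $w$ and $i$, every 1-Lipschitz function $h$ satisfies $\mathbb E|h(w+\pi e_i)-h(w)|^{p'}\le\pi^{p'}/m$. For $\lambda=1/\sqrt{\ln n}$, the fraction of these pairs separated by $\lambda/2$ is then $O(\lambda^{-p'}/m)$, which tends to zero.

Three questions remain open.

1. Can the $O(\log^2D)$ gap in the exponent for $l_p$ be closed, and what is the right dependence on $p$?
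2. Theorem 4.1 concerns large distortion. What is the exponent for $l_1(l_p)$ when $D$ is fixed?
3. Our coloring uses coordinates. Does a bound like Theorem 3.1 hold for the Schatten norms with $2<p<\infty$?
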